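# A Sharp Step-Size Threshold for the Inertial Proximal Point Algorithm on Well-Conditioned Strongly Quasi-convex Equilibrium Problems with a Minty Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point algorithm with step size $\beta$ and inertial parameter $\theta\in[-1,1]$ for equilibrium problems in a Hilbert space. The bifunction is lower semicontinuous and strongly quasi-convex with modulus $\gamma$ in its second argument, satisfies a Lipschitz-type condition with constant $\eta$, and has a Minty point. In this setting the last requirement is weaker than pseudo-monotonicity. Let $\sigma(\theta)=(3\theta-1)^2/(4\theta)$ for $\theta>1/3$ and $\sigma(\theta)=0$ otherwise. For $\gamma\ge200\eta$, we prove that the algorithm converges on every such problem if and only if $\beta\gamma>\sigma(\theta)$, and that the convergence is then linear. The condition $\beta\gamma>2\sigma(\theta)$ gives linear convergence already when $\gamma\ge16\eta$ and $8\beta\eta<1$, or when $\gamma\ge12\eta$, $4\beta\eta\le1$ and $\theta\le1/2$. For every $\theta\in(1/3,1)$, we show that some positive lower bound on $\beta\gamma$ is needed even for continuous pseudo-monotone bifunctions.

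**Keywords** Equilibrium problems · Proximal point algorithms · Inertial technique · Strong quasi-convexity · Linear convergence

**Mathematics Subject Classification** 90C26 · 90C33 · 65K15

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem asks for $\bar x\in K$ with
$$f(\bar x,y)\ge0\qquad\forall\,y\in K.\tag{1}$$
We write $S$ for its solution set. Minimization, variational inequalities and Nash games can all be put in this form (Blum and Oettli 1994).

Lara (2022) analysed the proximal point algorithm for minimizing strongly quasi-convex functions. Iusem and Lara (2022) extended it to (1) for pseudo-monotone bifunctions that are strongly quasi-convex in the second argument, with modulus $\gamma$, and have a Lipschitz-type constant $\eta<\gamma/12$. Their step sizes satisfy
$$\frac1{\gamma-8\eta}<\beta<\frac1{4\eta}.\tag{2}$$

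Izuchukwu et al. (2024) added a constant inertial parameter $\theta$. Their Theorems 3.10 and 3.14 give convergence in $\mathbb R^n$ when $-1<\theta<0$ and (2) holds, or when
$$0\le\theta<\frac13,\qquad\frac1{\gamma-8\eta}<\beta<\frac{1-3\theta}{4\eta(1-\theta)}.\tag{3}$$
They also obtain a linear rate for $\theta=0$ under an error bound.

Grad et al. (2024) treated a relaxed method with variable inertia on affine subspaces. Their convergence theorem uses (2) and the condition $\sum_k\theta_k\|x_k-x_{k-1}\|^2<\infty$. Tran (2025) added a second inertial term. Després and Pischke (2026a, b) proved existence of solutions in Hadamard spaces and obtained strong convergence, with explicit sublinear estimates, for the plain and relaxed-inertial methods in settings that include Hilbert spaces. Their step sizes lie in the closure of the interval (2), and their inertial estimate depends on the convergence of the series above. These works allow variable parameters, which we do not consider.

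## 2 Motivation

The bound $\theta<1/3$ goes back to Alvarez and Attouch (2001). For the unrelaxed algorithm on the present problem class, all a priori convergence conditions known to us stay below it. Moreover, for fixed $\gamma$ and $\eta$, the interval in (3) becomes empty before $\theta$ reaches $1/3$. Izuchukwu et al. (2024, Remark 3.17(b)) ask whether the range $0\le\theta<1$ can be admitted. It is also natural to ask which of the restrictions on $\beta$ are necessary.

**Our Contribution** Put
$$\sigma(\theta):=0\quad\left(-1\le\theta\le\tfrac13\right),\qquad\sigma(\theta):=\frac{(3\theta-1)^2}{4\theta}\quad\left(\tfrac13<\theta\le1\right).$$
We work under Assumption 4.1, which is weaker than that of Izuchukwu et al. (2024), and prove the following.

- For $\gamma\ge200\eta$, convergence on the whole class holds exactly when $\beta\gamma>\sigma(\theta)$. It is then linear, and $\beta$ needs no upper bound (Corollary 4.12).
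- For $\gamma\ge12\eta$, convergence is linear if $\theta\le1/2$ and $2\sigma(\theta)/\gamma<\beta\le1/(4\eta)$. This contains both convergence theorems of Izuchukwu et al. (2024). For $\gamma>16\eta$, every $\theta\in[-1,1]$ has a nonempty interval of admissible step sizes (Theorem 4.10).
- For each $\theta\in(1/3,1)$ and all sufficiently small $\beta\gamma$, the algorithm can cycle on a problem satisfying all their assumptions on $f$ (Theorem 4.13).

The function $\sigma$ is what the classical circle criterion gives for a strongly monotone operator; see Lessard et al. (2016) for such methods in optimization. Linear convergence of inertial quasi-contractive iterations is studied by Maulén et al. (2022). Testing inertial methods on rotating orbits is also a known idea (Goujaud et al. 2023; Cortild and Peypouquet 2024).

Two further ingredients are needed here. First, the inequality behind the circle criterion is available only for some proximal steps, and we show that the loss in any other step is recovered within two iterations. Second, we construct a nonconvex bifunction that attains the threshold.

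**Outline** Section 3 collects the tools. Section 4 contains the convergence analysis and the counterexamples. Section 5 compares the parameter ranges, and Section 6 concludes.

## 3 Preliminaries

We write $t_+=\max\{t,0\}$. A sequence converges *$R$-linearly* to $\bar x$ if $\|x_k-\bar x\|\le Cq^k$ for some $C>0$ and $q\in(0,1)$.

**Definition 3.1** A function $h$ is *strongly quasi-convex* on $K$ with modulus $\gamma>0$ if, for all $x,y\in K$ and $t\in[0,1]$,
$$h(tx+(1-t)y)\le\max\{h(x),h(y)\}-\frac\gamma2t(1-t)\|x-y\|^2.$$
A bifunction $f$ is *pseudo-monotone* on $K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in K$. A point $\bar x\in K$ is a *Minty point* if $f(x,\bar x)\le0$ for all $x\in K$.

Finite-valued pointwise suprema preserve lower semicontinuity, and also strong quasi-convexity with a given modulus.

**Lemma 3.2** (Nam and Sharkansky 2024, Section 5) *Let $h:K\to\mathbb R$ be lower semicontinuous (lsc) and strongly quasi-convex. Then its sublevel sets are weakly compact, and $h+\frac1{2\beta}\|\cdot-y\|^2$ attains its minimum on $K$ for all $y\in H$ and $\beta>0$.*

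**Lemma 3.3** (Fan 1961) *Let $F(x)\subset H$, $x\in K$, be weakly compact sets such that $\operatorname{conv}\{x_1,\dots,x_m\}\subset\bigcup_iF(x_i)$ for every finite family in $K$. Then $\bigcap_{x\in K}F(x)\ne\emptyset$.*

**Lemma 3.4** *Let $c_1,c_2,\varepsilon>0$, and suppose that for all $k\ge1$,*
$$c_1\|x_k\|^2\le W_k\le c_2(\|x_k\|^2+\|x_{k-1}\|^2),\qquad W_{k+1}\le W_k-\varepsilon\|x_{k+1}\|^2.$$
*Then $x_k\to0$ $R$-linearly.*

*Proof* Adding two consecutive descent inequalities gives $(1+\varepsilon/c_2)W_{k+2}\le W_k$. □

## 4 Main Results

We first state the hypotheses and the algorithm.

**Assumption 4.1** There are constants $\gamma,\eta>0$ for which the following hold.

- (B1) $f(x,x)=0$ for $x\in K$, and $f(y,\cdot)$ is lsc on $K$ for every $y\in H$.
- (B2) $f$ has a Minty point $\bar x\in K$.
- (B3) For every $y\in H$, $f(y,\cdot)$ is strongly quasi-convex on $K$ with modulus $\gamma$.
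- (B4) $f(x,z)-f(x,y)-f(y,z)\le\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x\in H$ and $y,z\in K$.
- (B5) $12\eta\le\gamma$.

**Algorithm 1** (Izuchukwu et al. 2024) Fix $\theta\in[-1,1]$, $\beta>0$ and $x_0,y_0\in H$. For $k\ge0$, take
$$x_{k+1}\in\arg\min_{x\in K}\Big\{f(y_k,x)+\frac1{2\beta}\|y_k-x\|^2\Big\},\qquad y_{k+1}=x_{k+1}+\theta(x_{k+1}-x_k).\tag{4}$$

The iteration is well defined by Lemma 3.2. We omit the stopping test and allow any choice of minimizer.

**Proposition 4.2** *If (B1) and (B3) hold and $f$ is pseudo-monotone on $K$, then (B2) holds.*

*Proof* The argument is standard (cf. Bianchi and Pini 2001). The sets $F(x)=\{z\in K:f(x,z)\le0\}$ are weakly compact. Suppose that $z\in\operatorname{conv}\{x_1,\dots,x_m\}$ lies in no $F(x_i)$. Pseudo-monotonicity gives $f(z,x_i)<0$ for all $i$. Quasi-convexity then gives $f(z,z)<0$, contrary to (B1). Hence Lemma 3.3 applies. □

**Remark 4.3** Assumption 3.1 of Izuchukwu et al. (2024) implies $f(x,x)=0$ by their Remark 3.3. By Proposition 4.2, it therefore implies Assumption 4.1.

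**Proposition 4.4** *Under Assumption 4.1, $S=\{\bar x\}$ and*
$$f(x,\bar x)\le-\Big(\frac\gamma4-\eta\Big)\|x-\bar x\|^2\qquad\forall\,x\in K.\tag{5}$$

*Proof* Translate so that $\bar x=0$. Let $n=2^m$ and $z_i=(i/n)x$. By (B1)–(B3) on the segment $[z_i,0]$,
$$f(z_i,z_{i-1})\le-\frac\gamma2\,\frac{i-1}{n^2}\|x\|^2\qquad(1\le i\le n).$$
Bisect $[x,0]$ repeatedly, applying (B4) at each midpoint. The $j$th round contributes the error $2^{-j}\eta\|x\|^2$. Hence
$$f(x,0)\le\sum_{i=1}^nf(z_i,z_{i-1})+\Big(1-\frac1n\Big)\eta\|x\|^2\le-\Big(1-\frac1n\Big)\Big(\frac\gamma4-\eta\Big)\|x\|^2.$$
Letting $n\to\infty$ proves (5), which gives $S\subset\{0\}$. Finally, (B4) for the triple $(0,x,0)$ gives
$$f(0,x)\ge-f(x,0)-2\eta\|x\|^2\ge(\gamma/4-3\eta)\|x\|^2\ge0.\qquad\square$$

For $f(x,y)=h(y)-h(x)$, letting $\eta\downarrow0$ in (5) recovers the known growth constant $\gamma/4$ (Nam and Sharkansky 2024; Hadjisavvas and Lara 2025).

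### 4.1 Convergence Analysis

Throughout this subsection, Assumption 4.1 holds and $\{x_k\},\{y_k\}$ are generated by Algorithm 1. We translate so that $\bar x=0$, and put $g_k=y_k-x_{k+1}$.

**Lemma 4.5** *Let $0<\mu\le\beta\gamma/2$ and $b\ge\beta\eta$. Suppose $x_{k+1}\ne0$, and set*
$$p=\frac{\langle g_k,x_{k+1}\rangle}{\|x_{k+1}\|^2},\qquad r=\frac{\|g_k\|}{\|x_{k+1}\|}.$$
*Then one of the following holds:*

- (I) $p\ge\mu$;
- (II) $0\le p<\mu$ *and* $b(r^2+2)\ge\mu-p/2$;
- (III) $p<0$ *and* $b(r^2+2)\ge\mu-tp-\frac{1+\mu}2t^2$ *for all* $t\in[0,1]$.

*Proof* Write $x=x_{k+1}$ and
$$\psi(t)=\frac{\beta\,[f(y_k,(1-t)x)-f(y_k,x)]}{\|x\|^2}.$$
Minimality in (4) and (B3) give, for $0\le s\le t\le1$,
$$\psi(t)\ge-tp-\frac{t^2}2,\qquad\psi(s)\le\psi(t)_+-\mu s(t-s).\tag{6}$$
By (B4) for the triple $(y_k,x,0)$ and by (5),
$$\psi(1)\le b(r^2+2)-\mu/2.\tag{7}$$

Suppose $p<\mu$, and put $\tau=p_+/\mu<1$. If $\psi(t)\le0$ for some $t>0$, then (6) gives $p+s/2\ge\mu(t-s)$ for $0<s\le t$, so $p\ge\mu t$. Thus $\psi>0$ on $(\tau,1]$.

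For $t\in(\tau,1]$, sum the second inequality of (6) over a partition of $[t,1]$ and let the mesh tend to zero. This gives $\psi(1)\ge\psi(t)+\frac\mu2(1-t^2)$. By (7),
$$b(r^2+2)\ge\mu+\psi(t)-\frac\mu2t^2\qquad(\tau<t\le1).$$
If $p\ge0$, use $\psi(t)>0$ and let $t\downarrow\tau$. Since $\mu\tau^2\le p$, we obtain (II). If $p<0$, the first inequality of (6) gives (III). □

For $\kappa\in[0,1/2)$, define $G(\theta,\kappa)=0$ if $\theta\le0$, and
$$G(\theta,\kappa)=\frac{\big(3\theta-1+2\kappa(1-\theta)^2\big)_+^2}{4\theta(1-2\kappa)}\qquad\text{if }0<\theta\le1.$$
In particular, $G(\theta,0)=\sigma(\theta)$.

**Lemma 4.6** *Let $0<\theta\le1$ and $0\le\kappa<1/2$. Put $\lambda=1-2\kappa$, $A=(3\theta-1+2\kappa(1-\theta)^2)_+$, $c=2-A/(2\lambda\theta)$, $G=G(\theta,\kappa)$, and*
$$V(v,u)=(1+G)\|v\|^2-\theta\|u\|^2+\lambda(1-\theta)\|v-u\|^2-A\langle v-u,u\rangle.$$
*For $u,v,x\in H$ and $g=(1+\theta)v-\theta u-x$, we have*
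$$V(v,u)-V(x,v)\ge\lambda\theta\|x-cv+u\|^2+2\langle g,x\rangle+2\kappa\|g\|^2-G\|x\|^2,\tag{8}$$
$$V(v,u)\ge\lambda\theta\big(\|v\|^2+\|cv-u\|^2\big).\tag{9}$$

*Proof* Let $d=v-u$, $d'=x-v$ and $y=v+\theta d$. Expanding squares gives
$$\begin{aligned}
2\langle g,x\rangle+2\kappa\|g\|^2&=\|y\|^2-\|x\|^2-\lambda\|g\|^2,\\
\|y\|^2&=(1+\theta)\|v\|^2-\theta\|u\|^2+\theta(1+\theta)\|d\|^2,\\
\|g\|^2&=\theta\|d'-d\|^2+(1-\theta)\|d'\|^2-\theta(1-\theta)\|d\|^2,\\
\lambda\theta\|x-cv+u\|^2&=\lambda\theta\|d'-d\|^2+G\|v\|^2+A\big(\langle d',v\rangle-\langle d,u\rangle-\|d\|^2\big).
\end{aligned}$$
Hence the left side of (8) minus its right side equals $(A-A_0)\|d\|^2$, where $A_0=\theta(1+\theta)-\lambda(1-\theta)^2$. Since $A=(A_0)_+$, this proves (8).

Next, $A\ge A_0$ gives
$$V(0,v)\ge\big(\theta^2+\lambda\theta(1-\theta)\big)\|v\|^2\ge\lambda\theta\|v\|^2.$$
Thus (9) follows from (8) with $x=0$. □

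**Lemma 4.7** *Suppose that $b\ge\beta\eta$, $4b\le\mu\le\beta\gamma/2$, $b\le\kappa<1/2$, and*
$$G(\theta,\kappa)<2\nu,\qquad\text{where}\quad\nu=\min\Big\{\mu,\ \kappa\Big(\frac\mu b-2\Big)-\frac{b(1+\mu)}{2\kappa}\Big\}.$$
*Then $x_k\to0$ $R$-linearly.*

*Proof* We claim that $p+\kappa r^2\ge\nu$ in Lemma 4.5. This is clear in case (I), and follows in case (III) by taking $t=b/\kappa$. In case (II),
$$p+\kappa r^2\ge p+\kappa\Big(\frac{\mu-p/2}{b}-2\Big).$$
The right side is affine in $p$, and is at least $\nu$ at both $p=0$ and $p=\mu$. This proves the claim. Therefore
$$\langle g_k,x_{k+1}\rangle+\kappa\|g_k\|^2\ge\nu\|x_{k+1}\|^2,\tag{10}$$
which also holds when $x_{k+1}=0$.

If $\theta\le0$, then $y_k$ is a convex combination of $x_k$ and $x_{k-1}$ for $k\ge1$. Hence (10) gives
$$(1+2\nu)\|x_{k+1}\|^2\le\|y_k\|^2\le\max\{\|x_k\|^2,\|x_{k-1}\|^2\},$$
and the result follows because $\nu>0$. If $\theta>0$, then (8)–(10) allow us to apply Lemma 3.4 with $W_k=V(x_k,x_{k-1})$ and $\varepsilon=2\nu-G$. □

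**Lemma 4.8** *The function $G(\cdot,\kappa)$ is nondecreasing. If $0<s\le1$ and $\sigma(\theta)<s^2$, then*
$$G(\theta,\kappa)<\frac{(s+\kappa(1-s)^2)^2}{1-2\kappa}.$$

*Proof* For $\theta>0$, the quantity $2\sqrt{(1-2\kappa)G}$ is the positive part of the strictly increasing function
$$(3-4\kappa)\theta^{1/2}+2\kappa\theta^{3/2}-(1-2\kappa)\theta^{-1/2}.$$
This proves monotonicity. Choose $\tau\in(1/\sqrt3,1]$ with $3\tau^2-1=2s\tau$, so that $\sigma(\tau^2)=s^2$. Then $\theta<\tau^2$, and
$$G(\theta,\kappa)<G(\tau^2,\kappa)=\frac{(s+\kappa(1-\tau^2)^2/\tau)^2}{1-2\kappa}.$$
Now $1-s=(1-\tau)(1+3\tau)/(2\tau)$ and $4\tau(1+\tau)^2\le(1+3\tau)^2$. Hence $(1-\tau^2)^2/\tau\le(1-s)^2$. □

Lemma 4.7 needs $\kappa>0$, so it cannot reach $\sigma(\theta)$ when $\theta>1/3$. The next lemma uses $\kappa=0$ and compensates for the resulting loss over two iterations.

**Lemma 4.9** *If $\gamma\ge200\eta$, $1/3<\theta\le1$ and $\sigma(\theta)<\beta\gamma\le2$, then $x_k\to0$ $R$-linearly.*

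*Proof* Put $\sigma=\sigma(\theta)$, $\mu=\beta\gamma/2\le1$, $b=\mu/100\ge\beta\eta$ and $\nu=\min\{\mu,3/4\}$. Since $\sigma\le\theta\le1$, we have $\varepsilon:=2\nu-\sigma>0$.

**Step 1: the loss in one iteration.** Suppose $p<\nu$ in Lemma 4.5. Case (II) gives $r^2\ge48+50(\mu-p)/\mu$. Case (III) with $t=\mu/2$ gives $r^2\ge73-50p$. In both cases,
$$r^2\ge27+48(\nu-p)\ge\big(3+\sqrt{32(\nu-p)}\big)^2,$$
where we used $(X+Y)^2\le3X^2+\frac32Y^2$. In particular, $r>5$.

Set $D_k=(\|g_k\|-3\|x_{k+1}\|)_+$. It follows that, for every $k$,
$$2\langle g_k,x_{k+1}\rangle\ge2\nu\|x_{k+1}\|^2-D_k^2/16,\tag{11}$$
and that
$$2\langle y_k,x_{k+1}\rangle\ge(2+\sigma)\|x_{k+1}\|^2\quad\text{or}\quad\|x_{k+1}\|\le\|y_k\|/4.\tag{12}$$

**Step 2: a bound on the loss.** Use Lemma 4.6 with $\kappa=0$. Then $c=(1+\theta)/(2\theta)\in[1,2)$ and $2+\sigma=\theta(2+c^2)$. For $k\ge1$, put $e_k=x_{k+1}-cx_k+x_{k-1}$, so that
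$$y_k=\theta(2cx_k-x_{k-1}),\qquad g_k=\theta cx_k-\theta e_k-(1-\theta)x_{k+1}.\tag{13}$$
We claim that
$$\theta c\|x_k\|\le3\theta\|e_{k+1}\|+(2+\theta)\|x_{k+1}\|.\tag{14}$$
Apply (12) at index $k+1$.

*Case I: the first alternative holds.* Equivalently, $\|x_{k+2}-w\|\le\|w\|$, where
$$w=\frac{y_{k+1}}{2+\sigma}=\frac{2cx_{k+1}-x_k}{2+c^2}.$$
The definition of $e_{k+1}$ gives
$$(1+c^2)x_k=(2+c^2)e_{k+1}+c^3x_{k+1}-(2+c^2)(x_{k+2}-w).$$
The last term has norm at most $2c\|x_{k+1}\|+\|x_k\|$. Hence
$$c^2\|x_k\|\le(2+c^2)\big(\|e_{k+1}\|+c\|x_{k+1}\|\big).$$
Multiply by $\theta/c$ and use $2+c^2\le3c$ and $\sigma\le\theta$ to obtain (14).

*Case II: the second alternative holds.* Then $\|x_{k+2}\|\le\frac12\|x_{k+1}\|+\frac14\|x_k\|$, so
$$\|x_k\|\le\tfrac43\big(\|e_{k+1}\|+(c+\tfrac12)\|x_{k+1}\|\big).$$
We have $4c/3<3$. Also $\theta c^2\le4/3$, so $\frac43\theta c(c+\frac12)\le\frac{16}9+\frac{1+\theta}3\le2+\theta$. This proves (14).

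By (13) and (14), $D_k\le\theta(3\|e_{k+1}\|+\|e_k\|)$. Since $\theta\le1$,
$$D_k^2/16\le\tfrac34\theta\|e_{k+1}\|^2+\tfrac14\theta\|e_k\|^2.\tag{15}$$

**Step 3: descent.** Let $V_k=V(x_k,x_{k-1})$. From (8) and (11),
$$V_k-V_{k+1}\ge\theta\|e_k\|^2+\varepsilon\|x_{k+1}\|^2-D_k^2/16.\tag{16}$$
By (15), the sequence $W_k=V_k-\frac34\theta\|e_k\|^2$ satisfies $W_{k+1}\le W_k-\varepsilon\|x_{k+1}\|^2$.

By (9), (13) and the Cauchy–Schwarz inequality,
$$D_k^2\le\|y_k\|^2\le\theta(1+c^2)V_k\le5V_k.$$
As $V_{k+1}\ge0$, (16) gives $\theta\|e_k\|^2\le\frac{21}{16}V_k$. Thus $V_k/64\le W_k\le V_k$, and Lemma 3.4 applies. □

We can now prove the main convergence theorem.

**Theorem 4.10** *Let Assumption 4.1 hold, and let $\theta\in[-1,1]$ and $\beta>0$ satisfy one of the following:*

- (C1) $\theta\le1/2$ *and* $2\sigma(\theta)/\gamma<\beta\le1/(4\eta)$;
- (C2) $\gamma\ge16\eta$ *and* $2\sigma(\theta)/\gamma<\beta<1/(8\eta)$;
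- (C3) $\gamma\ge200\eta$ *and* $\beta>\sigma(\theta)/\gamma$.

*Then every sequence $\{x_k\}$ generated by Algorithm 1 converges $R$-linearly to the unique solution of (1).*

*Proof* **Condition (C1).** In Lemma 4.7, take
$$\mu=s^2=\min\{\beta\gamma/2,\,3/2\},\qquad b=s^2/6,\qquad\kappa=s/3,$$
with $s>0$. These choices are admissible by (B5) and $4\beta\eta\le1$. They give $\nu=\min\{s^2,\ s(13-3s^2)/12\}$.

If $s\le1/2$, then $\nu=s^2>\sigma(\theta)$. Lemma 4.8 gives $G<2\nu$, because
$$\big(1+(1-s)^2/3\big)^2\le2-4s/3\qquad(0\le s\le1/2).$$
This inequality holds at both endpoints, and its left side is convex.

If $s>1/2$, then $s<5/4$, and
$$G(\theta,\kappa)\le G(\tfrac12,\tfrac s3)=\frac{(3+s)^2}{24(3-2s)},\qquad2\nu\ge\min\Big\{2s-\frac12,\ \frac{s(13-3s^2)}6\Big\}.$$
On $[1/2,5/4]$, the first bound is convex, with endpoint values $49/192$ and $289/192$. The second is concave, with the larger endpoint values $1/2$ and $665/384$. Thus $G<2\nu$ again.

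**Condition (C2).** If $\beta\gamma\le2$, take $\mu=s^2=\beta\gamma/2$, $b=s^2/8$ and $\kappa=s/4$ in Lemma 4.7. Then $\nu=\min\{s^2,s(5-s^2)/4\}=s^2$. Lemma 4.8 gives $G<2\nu$, since
$$\big(1+(1-s)^2/4\big)^2\le2-s\qquad(0\le s\le1)$$
by the same endpoint argument.

If $\beta\gamma>2$, take $b=\beta\eta<1/8$ and $\kappa=1/4$. Then $G\le G(1,1/4)=2$. As $\mu\downarrow1$, the second entry in the definition of $\nu$ tends to $\frac1{4b}-\frac12-4b>1$. So Lemma 4.7 applies with $\mu$ slightly larger than $1$.

**Condition (C3).** Suppose first that $8\beta\eta<1$. If $\theta\le1/3$ or $\beta\gamma>2$, then (C2) holds. Otherwise Lemma 4.9 applies.

If $8\beta\eta\ge1$, use Lemma 4.5 with $\mu=\beta\gamma/2\ge25/2$ and $b=\mu/100$. Case (I) gives $r\ge p\ge25/2$. Case (II), and case (III) with $t=0$, give $r^2\ge48$. Thus $r\ge6$ whenever $x_{k+1}\ne0$, and for $k\ge1$,
$$\|x_{k+1}\|\le\tfrac15\|y_k\|\le\tfrac35\max\{\|x_k\|,\|x_{k-1}\|\}.$$
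This gives $R$-linear convergence. □

### 4.2 Sharpness of the Step-Size Condition

Both examples below satisfy the triangle inequality $f(x,z)\le f(x,y)+f(y,z)$ on the whole space. They therefore satisfy (B4) for every $\eta>0$.

**Theorem 4.11** *Let $1/3<\theta\le1$, and let $\beta,\gamma>0$ satisfy $\beta\gamma\le\sigma(\theta)$. There is a bifunction on $K=H=\mathbb R^2$ that satisfies Assumption 4.1 for every $\eta\in(0,\gamma/12]$, has $S=\{0\}$, and admits a sequence generated by Algorithm 1 with $\|x_k\|=1$ for all $k$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and put $\mu=\sigma(\theta)/2$. Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=(1+\theta)/(4\theta)$, and set
$$w=(1+\theta)\zeta^{-1}-\theta\zeta^{-2}.$$
Then $\operatorname{Re}w=\theta+(1+\theta)^2/(8\theta)=1+\mu$. Hence $|w|>1$ and $w-1=\mu(1+i\chi)$ for some real $\chi$. We construct $f$ so that the proximal step sends $\xi w$ to $\xi$ whenever $|\xi|=1$.

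**Step 1: a strongly quasi-convex function.** The function $\ell(z)=\operatorname{Re}z-|\chi||\operatorname{Im}z|$ is concave, and Lipschitz with constant $C=1+|\chi|$. On the compact convex set $L=\{z:|z|^2\le\ell(z)\}$, put $j(0)=0$ and $j(z)=|z|^2/\ell(z)$ for $z\ne0$. On $L$ we have $0\le\ell(z)\le|z|\le j(z)\le1$. Define
$$Q(z)=\tfrac12+|z|^2-\ell(z),\qquad h_0(z)=\begin{cases}j(z)^2/2,&z\in L,\\Q(z),&z\notin L.\end{cases}$$
Outside $L$ we have $Q>1/2$. On $L$,
$$\tfrac12\ge Q=\tfrac12-(1-j)\ell\ge\tfrac12-(1-j)j\ge h_0.$$
The sublevel sets of $h_0$ are $\{|z|^2\le s\ell(z)\}$ at heights $s^2/2$ with $0\le s\le1$, and those of $Q$ at greater heights. So $h_0$ is lsc.

We check that $h_0$ is strongly quasi-convex with modulus $2$. Let $z=tu+(1-t)v$ and $\delta=t(1-t)|u-v|^2$, with $t\in[0,1]$. If $u$ or $v$ lies outside $L$, strong convexity of $Q$ gives
$$h_0(z)\le Q(z)\le\max\{Q(u),Q(v)\}-\delta=\max\{h_0(u),h_0(v)\}-\delta.$$
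If $u,v\in L$, let $s=\max\{j(u),j(v)\}$. Then $|z|^2+\delta=t|u|^2+(1-t)|v|^2\le s\ell(z)$. Hence $j(z)\le s$ and
$$\delta\le(s-j(z))\ell(z)\le(s-j(z))j(z)\le\tfrac12\big(s^2-j(z)^2\big),$$
as required.

Moreover, $h_0(z)\ge2|z|-\ell(z)-\frac12$ everywhere. On $L$, this follows from $j^2/2\ge j-\frac12$ and $j+\ell\ge2|z|$. Outside $L$, it follows from $|z|^2\ge2|z|-1$. Since $h_0(1)=1/2$, we obtain
$$h_0(z)\ge h_0(1)+\langle1+i\chi,z-1\rangle.\tag{17}$$

**Step 2: the bifunction.** Put
$$h_1(z)=M(|z|^2-1)+C(|z-w|-1-|w|),$$
with $M\ge1$ so large that $h_1(w)\ge h_0(w)$. The function $h=\max\{h_0,h_1\}$ is nonnegative, bounded on bounded sets, lsc, and strongly quasi-convex with modulus $2$. It equals $h_0$ on the closed unit disc. For $|\xi|=1$,
$$h(\xi)\le Q(\xi)\le h(1)+C|\xi-1|,\qquad h(\xi w)\ge h_1(\xi w)\ge h(w)+C|\xi-1|.\tag{18}$$
Define
$$f(x,z)=\frac\mu\beta\sup_{|\xi|=1}\big[h(\xi z)-h(\xi x)\big].$$
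This bifunction satisfies (B1), the triangle inequality, and $f(x,0)\le0$. It satisfies (B3) because $2\mu/\beta\ge\gamma$. By Proposition 4.4, $S=\{0\}$.

**Step 3: the orbit.** By (18), the supremum defining $f(w,1)$ is attained at $\xi=1$. Hence (17) gives
$$\beta f(w,z)-\beta f(w,1)\ge\mu(h(z)-h(1))\ge\langle w-1,z-1\rangle.$$
Thus $1$ is the unique minimizer of $\beta f(w,\cdot)+\frac12|\cdot-w|^2$. Since $f$ is invariant under simultaneous rotations, the proximal step sends $\xi w$ to $\xi$. Starting from $x_0=1$ and $y_0=\zeta w$, we obtain $x_k=\zeta^k$ and $y_k=\zeta^{k+1}w$. □

Theorems 4.10 and 4.11 together give the exact threshold, including the boundary case.

**Corollary 4.12** *Fix $\theta\in[-1,1]$, $\beta,\eta>0$ and $\gamma\ge200\eta$. Every sequence generated by Algorithm 1 converges to the solution, for every problem satisfying Assumption 4.1 with these constants, if and only if $\beta\gamma>\sigma(\theta)$. In that case the convergence is $R$-linear.*

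The bifunction of Theorem 4.11 is not pseudo-monotone, since $f(1,-1)=f(-1,1)>0$. The next result shows that pseudo-monotonicity does not remove the need for a lower bound on the step size.

**Theorem 4.13** *For each $\theta\in(1/3,1)$ there are $n\in\mathbb N$ and $\sigma_0>0$ with the following property. If $\beta,\gamma>0$ and $\beta\gamma\le\sigma_0$, then Algorithm 1 has a nonconstant periodic orbit for some continuous pseudo-monotone bifunction on $K=\mathbb R^n$ that satisfies the triangle inequality and is strongly convex with modulus $\gamma$ in its second argument.*

*Proof* For a sequence $(u_i)$, write $\Delta u_i=(1+\theta)u_{i-1}-\theta u_{i-2}-u_i$.

**Step 1: the orbit.** We construct an $N$-periodic sequence, with $x_1,\dots,x_N$ affinely independent, such that
$$\langle\Delta x_i,x_i-x_j\rangle>0\qquad(1\le i<j\le N).\tag{19}$$
For $q\in(0,1)$, let $T(m)=(1+\theta)q^{(m+1)^2}-\theta q^{(m+2)^2}-q^{m^2}$. As $q\uparrow1$,
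$$T(0)=(3\theta-1)(1-q)+o(1-q).$$
For $m\ge1$, we have $T(m)=q^{m^2}[(1+\theta)\xi-\theta q^2\xi^2-1]$ with $\xi=q^{2m+1}\le q^3$. The bracket increases with $\xi\in[0,1]$, so
$$\sup_{m\ge1}T(m)\le\big((1+\theta)q^3-\theta q^8-1\big)_+=(5\theta-3)_+(1-q)+o(1-q).$$
Since $3\theta-1>(5\theta-3)_+$, we can fix $q$ and $\delta>0$ with $T(0)\ge\delta$ and $T(0)-T(m)\ge\delta$ for all $m\ge1$.

The Gaussian kernel is strictly positive definite. Hence there are linearly independent unit vectors $z_1,\dots,z_{N-1}$ with $\langle z_i,z_j\rangle=q^{(i-j)^2}$. Fix $\alpha\in(\theta,1)$, and put $a_i=\alpha^i-3i/N$ for $1\le i<N$. Set $a_N=0$ and $z_N=0$, extend periodically, and let $x_i=(a_i,\epsilon z_i)$ with $\epsilon>0$. The left side of (19) equals
$$(a_i-a_j)\Delta a_i+\epsilon^2\langle\Delta z_i,z_i-z_j\rangle.\tag{20}$$

Consider first $i=1,2$. As $N\to\infty$,
$$\Delta a_1\to3\theta-\alpha>0,\qquad\Delta a_2\to\alpha(1+\theta-\alpha)>0,\qquad\min_{i<j\le N}(a_i-a_j)\to\alpha^i(1-\alpha)>0.$$
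The second term of (20) is at least $-8\epsilon^2$. We can therefore fix $\epsilon$ so that (20) is positive for $i=1,2$ and all large $N$.

For $3\le i<j\le N$, the second term of (20) is $\epsilon^2(T(0)-T(j-i))$ if $j<N$, and $\epsilon^2T(0)$ if $j=N$. It is thus at least $\epsilon^2\delta$. Also
$$\Delta a_i=\alpha^{i-2}(1-\alpha)(\alpha-\theta)+3(1-\theta)/N>0.$$
So the first term of (20) is nonnegative if $j<N$. If $j=N$, it is at least $-3i\Delta a_i/N$, and $i\Delta a_i$ is bounded uniformly in $i$ and $N$. Hence (19) holds for large $N$.

Fix such an $N$, and identify the span of the $x_i$ with $\mathbb R^n$, where $n=N-1$. Put $y_i=(1+\theta)x_i-\theta x_{i-1}$, so that $y_i-x_{i+1}=\Delta x_{i+1}$. Indices are taken modulo $N$.

**Step 2: a convex function.** We follow the interpolation idea of Afriat (1967). For $i=N,N-1,\dots,1$, define
$$l_i(z)=c_i+t_i\langle\Delta x_i,z-x_i\rangle$$
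as follows. First choose $c_i>l_j(x_i)$ for all $j>i$. Then use (19) to choose $t_i>0$ with $l_i(x_j)<c_j$ for all $j>i$. For small $\rho>0$, the function
$$h_0(z)=\max_i\{l_i(z)+\rho\|z-x_i\|^2\}$$
satisfies $t_i\Delta x_i\in\partial h_0(x_i)$. It is strongly convex with modulus $2\rho$. After adding a constant, we may assume $h_0\ge1$.

Let $\pi_i$ be the barycentric coordinates associated with $x_1,\dots,x_N$. Then $\pi_i(y_i)=1+\theta$, and $\pi_j(y_i)\le0$ for $j\ne i$. Choose $R$ with $R/t_{i+1}\ge h_0(y_i)$ for all $i$, and set
$$h=h_0+\sum_{i=1}^N\frac{R/t_{i+1}-h_0(y_i)}\theta\,(\pi_i-1)_+.$$
Then $h\ge1$ is strongly convex with modulus $2\rho$, and
$$t_i\Delta x_i\in\partial h(x_i),\qquad h(y_i)=R/t_{i+1}.\tag{21}$$

**Step 3: the bifunction.** Put $M=\max_iR/t_i\ge1$ and $\Lambda(s)=\min\{s,M\}$. For $s,t\ge1$, define
$$\Phi(s,t)=\Lambda(s)(t-s)+(2M-\Lambda(s))(t-s)_+,\qquad f(x,z)=\frac{\Phi(h(x),h(z))}{\beta R}.$$
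The bifunction $f$ is continuous. It has the sign of $h(z)-h(x)$, so it is pseudo-monotone. It is strongly convex in $z$ with modulus $2\rho/(\beta R)$, which is at least $\gamma$ if $\beta\gamma\le\sigma_0:=2\rho/R$.

We verify that $\Phi(s,u)-\Phi(s,t)\le\Phi(t,u)$. The slope of $\Phi(s,\cdot)$ is $\Lambda(s)$ below $s$ and $2M$ above $s$. Comparing slopes settles the cases $u\ge t$, $u<t\le s$ and $s\le u<t$. In the remaining case $u<s<t$,
$$\Phi(s,t)+\Phi(t,u)-\Phi(s,u)=(2M-\Lambda(t))(t-s)-(\Lambda(t)-\Lambda(s))(s-u).$$
The first product is at least $M(t-s)$. The second vanishes if $s\ge M$, and is at most $M(t-s)$ otherwise. This proves the triangle inequality.

Finally, the subgradient inequality in (21) gives $h(x_{i+1})\le h(y_i)$. Thus the positive-part term in $f(y_i,\cdot)$ vanishes at $x_{i+1}$. Since $\Lambda(h(y_i))/R=1/t_{i+1}$, it follows from (21) that $y_i-x_{i+1}$ is a subgradient of $\beta f(y_i,\cdot)$ at $x_{i+1}$. This is the optimality condition for (4). □

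**Corollary 4.14** *Fix $\gamma>12\eta>0$ and $\theta\in(-1,1)$. Algorithm 1 converges for all starting points, all $\beta\in(0,1/(4\eta)]$, and all problems of any dimension satisfying Assumption 3.1 of Izuchukwu et al. (2024) with these constants, if and only if $\theta\le1/3$.*

*Proof* Combine Remark 4.3, Theorem 4.10 under (C1), and Theorem 4.13. □

**Remark 4.15** These results address Remark 3.17(b) of Izuchukwu et al. (2024) as follows. If $\gamma>16\eta$, every $\beta\in(2/\gamma,1/(8\eta))$ works for all $\theta\in[-1,1]$. Condition (3) itself forces $\gamma>16\eta$ as soon as $\theta\ge1/5$. On the other hand, no extension to $\theta\in(1/3,1)$ can allow arbitrarily small step sizes.

## 5 Numerical Comparison

Table 1 lists the step sizes with guaranteed convergence for $\gamma=1$. The entries are evaluated from (2), (3) and Theorem 4.10; they are not experimental results. By Corollary 4.12, the last column cannot be enlarged under Assumption 4.1.

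**Table 1** Admissible step sizes. IOS denotes Izuchukwu et al. (2024).

| $\theta$ | IOS, $\eta=1/20$ | Theorem 4.10, $\eta=1/20$ | IOS, $\eta=1/200$ | Theorem 4.10, $\eta=1/200$ |
|---|---|---|---|---|
| $-1/2$ | $(5/3,\,5)$ | $(0,\,5]$ | $(25/24,\,50)$ | $(0,\infty)$ |
| $1/5$ | $(5/3,\,5/2)$ | $(0,\,5]$ | $(25/24,\,25)$ | $(0,\infty)$ |
| $3/10$ | none | $(0,\,5]$ | $(25/24,\,50/7)$ | $(0,\infty)$ |
| $1/2$ | none | $(1/4,\,5]$ | none | $(1/8,\infty)$ |
| $3/4$ | none | $(25/24,\,5/2)$ | none | $(25/48,\infty)$ |
| $1$ | none | $(2,\,5/2)$ | none | $(1,\infty)$ |

## 6 Conclusion

Under Assumption 4.1 with $\gamma\ge200\eta$, we have determined all pairs $(\theta,\beta)$ with $|\theta|\le1$ for which the inertial proximal point algorithm always converges. For $\gamma\ge12\eta$, we have proved linear convergence on a region that strictly contains the one of Izuchukwu et al. (2024).

The constant $200$ has not been optimized. We also leave open the range $\theta>1/2$ when $12\eta\le\gamma\le16\eta$, and the exact threshold within the pseudo-monotone subclass. For $1/3<\theta<1$ and $\gamma\ge200\eta$, our results show that the latter is positive and at most $\sigma(\theta)$.
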